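# Monotonicity and Shape-Location Separation Characterize the Quadratic Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a uniqueness theorem of Chentsov type for optimal transport. Consider a finite divergence between compactly supported probability distributions, defined on Euclidean spaces of all dimensions. Suppose that it does not increase when a 1-Lipschitz map is applied to both distributions. Suppose also that its barycenters exist, and move by the average shift when the inputs are shifted separately. Then it is a constant multiple of the squared quadratic Wasserstein distance. No convexity, symmetry, additivity or continuity is assumed. It even suffices that the shifts leave the shape of the barycenter unchanged, provided that the divergence is lower semicontinuous under shifts and that a pure shift costs the same for every distribution. In a single space of dimension at least two, the conclusions hold for all pairs lying in a hyperplane.

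**Keywords** Wasserstein distance · Chentsov's theorem · Information monotonicity · Barycenter · Shape-location separation

## 1 Introduction

Information geometry rests on a uniqueness theorem. Up to a factor, the Fisher metric is the only Riemannian metric that no processing of the data can increase (Chentsov, 1982; see also Ay et al., 2015; Bauer et al., 2016). Additive monotone divergences have also been classified (Mu et al., 2021). The Wasserstein distance, in contrast, is introduced by a formula and justified by its behavior. One of its most useful features appears in averaging. The Wasserstein barycenter of several patterns has a shape that does not depend on where the patterns are placed (Agueh and Carlier, 2011).

Amari, Karakida, Oizumi and Cuturi (2019) made this feature a requirement for a divergence joining the two geometries. An earlier interpolation (Amari et al., 2018) had lost it. They recovered it with a convex divergence $D_\lambda$ derived from entropic transport, and proved a shape-location separation theorem for its barycenters. The Sinkhorn divergence (Feydy et al., 2019) is another regularized divergence that separates shape from location.

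The two geometries already share one principle. The KL divergence, all other $f$-divergences and all Wasserstein distances are nonincreasing when the same 1-Lipschitz map is applied to both arguments. It is natural to ask which divergences keep this common monotonicity and also separate shape from location.

We show that, on Euclidean spaces of all dimensions, the only finite ones are the multiples of the squared quadratic Wasserstein distance. The hypotheses mention neither couplings nor a transportation cost. In a second theorem, which needs two mild assumptions about shifts, they do not mention the mean either. The exponent two is then forced by the stability of shapes.

The closest earlier characterizations that we know are maximality statements. The Wasserstein distance is the largest one compatible with a convexity inequality (Mardare et al., 2016). Cotler and Hernández (2026) show that it is the largest translation-invariant, doubly convex distance with the correct value on translates, and that these properties do not determine it. Our argument gives both bounds and uses no convexity. It rests on the observation that contractions and shifts can convert a difference of shapes into a difference of locations, and back, with arbitrarily small loss.

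## 2 Monotone Divergences and Their Barycenters

Let $X$ be a Euclidean space of finite dimension at least two. A general norm is allowed only in Theorem 1. A *pattern* is a compactly supported probability measure on $X$. We write $fp$ for the image of $p$ under a map $f$, and $T_a$ for the shift by $a$. The center of $p$ is $\xi_p=\int x\,dp$, and its shape is $\bar p=T_{-\xi_p}p$. The quadratic Wasserstein distance $W$ satisfies

$$W^2(p,q)=\min_{\pi}\int|x-y|^2d\pi=|\xi_p-\xi_q|^2+W^2(\bar p,\bar q),\tag{1}$$

where $\pi$ ranges over the couplings of $p$ and $q$. We use the standard facts on optimal plans and Kantorovich duality from Villani (2003).

A *contraction* is a 1-Lipschitz map $X\to X$. In a Euclidean space, every 1-Lipschitz map from a subset of $X$ into $X$ extends to a contraction (Kirszbraun, 1934). It therefore suffices to construct our maps on the supports of the patterns. A pair of patterns is *flat* if both lie in one affine hyperplane. Throughout, $e_1,e_2$ denote orthonormal vectors.

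**Definition 1** A real function $V$ of two patterns is *monotone* if

$$V(fp,fq)\le V(p,q)\quad\text{for every contraction }f.\tag{2}$$

A *divergence* is a finite function $\Delta[p:q]\ge0$ that vanishes exactly when $p=q$.

A monotone function is unchanged when the same isometry of $X$ is applied to both patterns.

A *barycenter* of $p_1,\dots,p_N$ is a pattern $r$ minimizing $\sum_i\Delta[p_i:r]$. Repetitions are allowed, so rational weights are included. These are right barycenters. Left barycenters are covered by transposing $\Delta$.

**Definition 2** Suppose that every finite family has a barycenter. The divergence has the *shape property* if, for every barycenter $r$ of $p_1,\dots,p_N$ and all $a_1,\dots,a_N\in X$, some shift $T_tr$ is a barycenter of $T_{a_1}p_1,\dots,T_{a_N}p_N$. It has the *shape-location property* if one can always take $t=\frac1N\sum_ia_i$.

The second property is the one in the separation theorem of Amari et al. (2019, Theorem 6). Our main results are the following.

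**Theorem 1 (Uniqueness Theorem)** Let $X$ be a normed space of finite dimension at least two. Let $\Delta$ be a monotone divergence with the shape-location property. Then the norm is Euclidean, and there is $\kappa>0$ such that

$$\Delta[p:q]=\kappa W^2(p,q)\tag{3}$$

for every flat pair.

**Theorem 2** Let $X$ be a Euclidean space of finite dimension at least two. Let $\Delta$ be a monotone divergence with the shape property. Assume that $a\mapsto\Delta[T_ap:q]$ is lower semicontinuous for all $p,q$, and that $\Delta[T_ap:p]$ does not depend on $p$. Then there is $\kappa>0$ such that (3) holds for every flat pair.

Chentsov's theorem compares sample spaces of all sizes. In the corresponding setting, the restriction to flat pairs disappears.

**Corollary 1** Let $\Delta$ be a divergence given on every $\mathbb R^d$ and nonincreasing under all 1-Lipschitz maps between these spaces. Suppose that for each $d\ge2$ it satisfies the hypotheses of Theorem 1 or of Theorem 2. Then (3) holds for all patterns, with a single $\kappa$. Conversely, $\kappa W^2$ satisfies all these hypotheses.

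*Proof* The inclusion $\mathbb R^d\to\mathbb R^{d+1}$ and the projection back are 1-Lipschitz. Hence the inclusion preserves $\Delta$, and it makes every pair flat. Comparing point masses shows that $\kappa$ does not depend on $d$. For the converse, Wasserstein barycenters exist and are supported in the convex hull of the supports. The shape-location property follows from (1), and the other hypotheses are immediate. ∎

## 3 Exchanging Shape and Location

We first study functions that separate shape from location in their values, by an arbitrary rule.

Given positive weights $\alpha_1,\dots,\alpha_m$ with sum one, patterns $r_k$ and vectors $v_k$, we call

$$\Big(\sum_k\alpha_kr_k,\ \sum_k\alpha_kT_{v_k}r_k\Big)\tag{4}$$

the *block pair* with pieces $r_k$ and displacements $v_k$. Its $k$th block is the union of the supports of $r_k$ and $T_{v_k}r_k$. The next lemma is proved in Appendix I.

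**Lemma 1**

(a) Let $R_1,\dots,R_m$ be orthogonal maps. Every block pair with displacements $R_kv_k$ is the image, under a contraction, of a block pair with the same weights and with displacements $v_k$.

(b) Let $p,q$ lie in a linear subspace $E$, and let $\epsilon>0$. There are weights $\alpha_k$, patterns $r_k$ in $E$ and numbers $s_k>0$ with

$$\Big(\sum_k\alpha_ks_k^2\Big)^{1/2}\le W(p,q)+\epsilon\tag{5}$$

and the following property. If $|v_k|\ge s_k$ and the points $z_k$ are sufficiently far apart, then a contraction maps the block pair with pieces $T_{z_k}r_k$ and displacements $v_k$ onto $(p,q)$.

**Theorem 3** Let $V$ be monotone, with $V(p,p)=0$. Suppose that, for some function $F$,

$$V(p,q)=F\big(|\xi_p-\xi_q|,\,V(\bar p,\bar q)\big).\tag{6}$$

Then $\varphi(h)=F(h,0)$ is nondecreasing, and

$$V(p,q)\le\varphi(s)\quad\text{if }s>W(p,q),\tag{7}$$

$$V(p,q)\ge\varphi(s)\quad\text{if }0\le s<W(p,q)\text{ and the pair is flat}.\tag{8}$$

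In particular, if $\varphi$ is continuous, then $V=\varphi(W)$ on flat pairs.

*Proof* By (6), $V(r,T_ar)=\varphi(|a|)$ for every pattern $r$. Contracting a pair of point masses shows that $\varphi$ is nondecreasing.

*Upper bound.* Fix weights $\alpha_k$, and identify a plane in $X$ with $\mathbb C$. For $v\in\mathbb C^m$, let $\Phi(v)$ be the supremum of $V$ over all block pairs with these weights and displacements $v$. By Lemma 1(a), $\Phi$ is unchanged when one coordinate $v_k$ is multiplied by $e^{i\theta}$.

The centers of a block pair differ by $\bar v=\sum_k\alpha_kv_k$. The substitution

$$v_k\longmapsto v_k+(e^{i\theta}-1)\bar v\qquad(k=1,\dots,m)\tag{9}$$

shifts the second pattern and rotates $\bar v$. By (6), it also leaves $\Phi$ unchanged. (These are continuous versions of the two operations in the search algorithm of Grover, 1996.)

Use the coordinates $\sqrt{\alpha_k}\,v_k$, put $u=(\sqrt{\alpha_k})_k$, and let $E_{jk}$ be the matrix units. The two kinds of operation are one-parameter unitary groups with generators $iE_{kk}$ and $iuu^T$. For $j\ne k$,

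$$\big[iE_{jj},[iE_{kk},iuu^T]\big]=iu_ju_k(E_{jk}+E_{kj}).$$

A further bracket with $iE_{jj}$ gives a nonzero multiple of $E_{jk}-E_{kj}$. So the generators generate the Lie algebra of $U(m)$. One-parameter subgroups with this property generate a connected Lie group (Jurdjevic and Sussmann, 1972). Thus $\Phi$ is invariant under $U(m)$, which is transitive on spheres.

A block pair with all displacements equal to $h\ge0$ is a pure shift and has value $\varphi(h)$. Hence

$$\Phi(v)=\varphi\Big(\big(\textstyle\sum_k\alpha_k|v_k|^2\big)^{1/2}\Big).$$

Lemma 1(b), with $v_k=s_k$, now gives (7).

*Lower bound.* We may assume that $p,q$ lie in $H=e^\perp$, where $|e|=1$, and that $e_1\in H$.

We may also assume that $h_0=|\xi_p-\xi_q|>0$. Indeed, if the centers coincide, choose a 1-Lipschitz function $g$ with $\int g\,dp\ne\int g\,dq$, and apply the contraction $x\mapsto(1-\delta)x+\delta g(x)e_1$. It maps $H$ into itself and separates the centers. For small $\delta>0$, the new distance still exceeds $s$.

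Put $w=W^2(\bar p,\bar q)$. If $w=0$, then $V(p,q)=\varphi(h_0)\ge\varphi(s)$. Otherwise, choose $0<\eta<w$ with $h_0^2+w-\eta>s^2$. Kantorovich duality gives Lipschitz functions $\psi_1,\psi_2$ on the supports of $\bar p,\bar q$ such that

$$\psi_1(x)+\psi_2(y)\le|x-y|^2-\eta,\qquad\int\psi_1\,d\bar p+\int\psi_2\,d\bar q=w-\eta.\tag{10}$$

Let $L$ bound their Lipschitz constants and $|\psi_1(x)+\psi_2(y)|$. Take $\epsilon=1/n$ so small that $\epsilon L^2\le4h_0^2\min(1,\eta)$.

Let $p_t,q_t$ be the images of $\bar p,\bar q$ under $x\mapsto\sqrt t\,x$, and put $U(t,h)=V(p_t,T_{he}q_t)$. By (6), $V(p,q)=U(1,h_0)$. For $t\ge\epsilon$ and $h\ge h_0$, define a map on the supports of $p_t$ and $T_{he}q_t$ by

$$\begin{aligned}\sqrt t\,x&\longmapsto\sqrt{t-\epsilon}\,x-\frac{\epsilon\psi_1(x)}{2h}\,e,\\ \sqrt t\,y+he&\longmapsto\sqrt{t-\epsilon}\,y+\Big(h+\frac{\epsilon\psi_2(y)}{2h}\Big)e.\end{aligned}\tag{11}$$

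It is 1-Lipschitz on each support, because $t-\epsilon+\epsilon^2L^2/(4h^2)\le t$. For one point from each support, the squared distance between the images is at most

$$(t-\epsilon)|x-y|^2+h^2+\epsilon\big(|x-y|^2-\eta\big)+\frac{\epsilon^2L^2}{4h^2}\le t|x-y|^2+h^2.$$

So (11) extends to a contraction. The centers of the two images differ by $h'e$, where

$$h'=h+\frac{\epsilon(w-\eta)}{2h},\qquad h'^2\ge h^2+\epsilon(w-\eta).$$

Shift the second image so that the centers differ by $h'e_1$ instead. This does not change $V$. Then project onto $H$. The result is $(p_{t-\epsilon},T_{h'e_1}q_{t-\epsilon})$, so $U(t,h)\ge U(t-\epsilon,h')$.

After $n$ steps, both patterns are point masses, at a distance $h_n$ with $h_n^2\ge h_0^2+w-\eta>s^2$. Therefore $V(p,q)\ge\varphi(h_n)\ge\varphi(s)$. ∎

## 4 Recovering the Center and the Divergence

Theorem 3 presupposes that patterns are located by their means. The next lemma shows that a quadratic dependence on shifts leaves no other choice.

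**Lemma 2** Let $V\ge0$ be monotone, with $V(p,p)=0$. Suppose that for every pair there is a vector $\tau(p,q)$ such that

$$V(p,T_aq)=V(p,q)+2\tau(p,q)\cdot a+|a|^2\qquad(a\in X).\tag{12}$$

Then $\tau(p,q)=\xi_q-\xi_p$, and $V=W^2$ on flat pairs.

*Proof* Nonnegativity gives $\tau(p,p)=0$, and (12) gives $\tau(p,T_aq)=\tau(p,q)+a$. For bounded real random variables $Y,Z$ on $[0,1]$, let $t(Y,Z)$ be the $e_1$-component of $\tau$ at the laws of $Ye_1$ and $Ze_1$.

Let the random vectors $\mathbf Y,\mathbf Z$ have laws $p,q$, and let $|e|=1$. Apply the contraction $x\mapsto(e\cdot x)e_1$ to $(p,T_{he}q)$. By (12), the resulting inequality compares two affine functions of $h\in\mathbb R$. Their slopes must agree:

$$e\cdot\tau(p,q)=t(e\cdot\mathbf Y,\,e\cdot\mathbf Z).\tag{13}$$

Take $\mathbf Y=Ye_1+Y'e_2$ and $\mathbf Z=Ze_1+Z'e_2$. The left side of (13) is linear in $e$, so

$$t(Y\cos\theta+Y'\sin\theta,\ Z\cos\theta+Z'\sin\theta)=t(Y,Z)\cos\theta+t(Y',Z')\sin\theta.$$

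Putting $Y'=Z'=0$ shows that $t$ is homogeneous. Putting $\theta=\pi/4$ then shows that it is additive. Since $t(Y,Y)=0$, we have $t(Y,Z)=L(Z)-L(Y)$, where $L(Z)=t(0,Z)$. The functional $L$ is linear, depends only on the law of $Z$, and satisfies $L(1)=1$.

It is also positive. Let $Z\ge0$ and $h>0$. The contraction $x\mapsto\min(e_1\cdot x,h)e_1$ fixes $\delta_0$ and sends the law of $(Z+h)e_1$ to $\delta_{he_1}$. By (12), $2hL(Z)$ is bounded below as $h\to\infty$, so $L(Z)\ge0$.

Dividing $[0,1]$ into equal parts shows that $L(1_A)$ is the measure of $A$ whenever that measure is rational. Positivity extends this to all measurable $A$, and then shows that $L$ is the expectation. By (13), $\tau=\xi_q-\xi_p$. Hence $V(p,q)=|\xi_p-\xi_q|^2+V(\bar p,\bar q)$, and Theorem 3 applies with $\varphi(h)=h^2$. ∎

A hypothesis on barycenters gives direct information on $\Delta[p:r]$ only when $r$ is a barycenter of a family containing $p$. To reach all flat pairs, we use the optimal values

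$$V_n(p,q)=\min_r\big\{\Delta[p:r]+n\Delta[q:r]\big\},\qquad n=1,2,\dots\tag{14}$$

They are nonnegative and vanish when $p=q$. If $\Delta$ is monotone, so is $V_n$, because a contraction can be applied to a minimizing $r$.

**Lemma 3** Let $\Delta$ be a monotone divergence for which barycenters exist. Suppose that there is $\kappa>0$ such that, for all $n,p,q$,

$$a\longmapsto V_n(p,T_aq)-\frac{\kappa n}{n+1}|a|^2\quad\text{is affine}.\tag{15}$$

Then $\Delta=\kappa W^2$ on flat pairs.

*Proof* By Lemma 2, $V_n=\frac{\kappa n}{n+1}W^2$ on flat pairs. Taking $r=q$ in (14) and letting $n\to\infty$ gives

$$\Delta\ge\kappa W^2\quad\text{on flat pairs}.\tag{16}$$

For the reverse inequality, let $p,q$ lie in a linear hyperplane $H$. Take a block pair $(p',q')$ in $H$ as in Lemma 1(b), with $|v_k|=s_k$. Let $q''$ be obtained from $p'$ with the doubled displacements $2v_k$.

Choose a smooth function $\chi$ equal to one on the unit ball and zero outside the ball of radius two. Take $\rho$ large and the points $z_k$ more than $4\rho$ apart. The function

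$$\Psi(x)=\tfrac12|x|^2+2\sum_k\chi\Big(\frac{x-z_k}{\rho}\Big)\,v_k\cdot(x-z_k)$$

has Hessian $I+O(1/\rho)$, so it is convex. Its gradient is $x+2v_k$ on the $k$th piece. Hence this gradient gives the unique optimal plan from $p'$ to $q''$.

Let $r$ be a $\Delta$-barycenter of $p',q''$. Its projection onto $H$ is also a barycenter, so we may assume that $r$ lies in $H$. Glue optimal plans from $r$ to $p'$ and to $q''$, obtaining random vectors $Z,Y,Y'$ with these three laws. By (16),

$$\begin{aligned}\tfrac\kappa2W^2(p',q'')&=\Delta[p':r]+\Delta[q'':r]\\&\ge\kappa W^2(p',r)+\kappa W^2(q'',r)\\&=\tfrac\kappa2\,\mathbb E|Y-Y'|^2+2\kappa\,\mathbb E\big|Z-\tfrac12(Y+Y')\big|^2.\end{aligned}$$

It follows that $(Y,Y')$ is optimal, that $Z$ is its midpoint, and that equality holds throughout. Thus $r=q'$ and $\Delta[p':q']=\kappa W^2(p',q')$. By monotonicity and (5),

$$\Delta[p:q]\le\kappa W^2(p',q')\le\kappa\big(W(p,q)+\epsilon\big)^2.$$

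Let $\epsilon\to0$. ∎

It remains to derive (15) from the hypotheses of each main theorem.

## 5 Location of the Barycenter

Gauss derived least squares from the requirement that the best estimate be the arithmetic mean (see Banerjee et al., 2005, for a modern form). We need a version without regularity assumptions. Its proof is in Appendix II.

**Lemma 4** Under the hypotheses of Theorem 1, let $r$ be a barycenter of $p_1,\dots,p_N$. Suppose that the functions $g_i(a)=\Delta[T_ap_i:r]$ are locally bounded. Then there is a quadratic form $Q$, independent of $i$, such that every $g_i-Q$ is affine.

*Proof of Theorem 1* Put $c(a)=\Delta[\delta_a:\delta_0]$. If $\|a'\|\le\|a\|$, the Hahn–Banach theorem gives a linear contraction of rank at most one that sends $a$ to $a'$. So $c$ is a nondecreasing function of $\|a\|$, and is locally bounded.

Since $\delta_0$ is its own barycenter, Lemma 4 shows that $c$ is a polynomial of degree at most two. It is nonnegative and vanishes at zero, so it is a quadratic form. It has a constant value $\kappa>0$ on the unit sphere. Hence $c(a)=\kappa\|a\|^2$, and the norm is Euclidean.

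Let $p,r$ lie in the ball of radius $R>0$ about zero, and let $|a'|\ge|a|+4R$. Then

$$\Delta[T_{a'}p:r]\ge\max\big\{\Delta[T_ap:r],\ \Delta[T_ap:\delta_0],\ \kappa|a|^2\big\}.\tag{17}$$

To see this, shift or collapse each of the two supports. Distances between the supports are at least $|a'|-2R$ before this operation and at most $|a|+2R$ after it, so the operation is 1-Lipschitz.

By (17), Lemma 4 applies to every barycenter, and its form satisfies $Q(a)\ge\kappa|a|^2$.

For the opposite bound, take two copies of the family, and shift the two copies of $p_1$ by $a$ and $-a$. The pattern $r$ remains a barycenter. Comparing it with $\delta_0$ gives

$$2Q(a)\le\Delta[T_ap_1:\delta_0]+\Delta[T_{-a}p_1:\delta_0]+O(1).\tag{18}$$

If $p_1=\delta_0$, homogeneity gives $Q(a)=\kappa|a|^2$. Apply this to the family $(\delta_0,p)$, with barycenter $r'$. We obtain $\Delta[T_ap:r']=\kappa|a|^2+O(1+|a|)$. Then (17) gives

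$$\Delta[T_ap:\delta_0]\le\kappa|a|^2+O(1+|a|)$$

for every pattern $p$. Inserting this in (18) shows that $Q(a)=\kappa|a|^2$ for every family.

Finally, let $r$ be a minimizer in (14). The shape-location property gives

$$V_n(p,T_aq)=\Delta\big[T_{-na/(n+1)}p:r\big]+n\Delta\big[T_{a/(n+1)}q:r\big].$$

This is an affine function plus $\frac{\kappa n}{n+1}|a|^2$. Lemma 3 completes the proof. ∎

## 6 Shape of the Barycenter

We now assume the hypotheses of Theorem 2, which say nothing about where the barycenter lies. Put $c(a)=\Delta[T_ap:p]$. Using point masses, we see that $c$ is a nondecreasing function of $|a|$. It is lower semicontinuous and vanishes only at zero. Define

$$C_n(a)=\inf_x\{nc(x)+c(x+a)\}.\tag{19}$$

This function is radial, vanishes at zero, and satisfies $C_n(a)\ge c(a/2)$.

**Lemma 5** Let $\gamma>0$ be rational, and let $r$ minimize $\Delta[p:r]+\gamma\Delta[q:r]$. Then there are a number $A$ and a vector $\tau$ such that

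$$\Delta[T_ap:r]=A+c(a-\tau)\qquad(a\in X).\tag{20}$$

A formula of the same kind holds for $q$. Moreover, $C_n\to c$ pointwise.

*Proof* We increase the weight of $q$ in small steps, as in the envelope argument of Myerson (1981). For $j=0,\dots,J$, put $\gamma_j=j\gamma/J$. Let $r_j$ minimize $\Delta[p:\cdot]+\gamma_j\Delta[q:\cdot]$, with $r_0=p$ and $r_J=r$. For a finitely supported probability measure $\mu$ with rational masses, put

$$M_j(\mu)=\inf_t\int\Delta[T_ap:T_tr_j]\,d\mu(a),\qquad B_j=\inf_b\Delta[T_bq:r_j].$$

Form a family of copies of $p$ and $q$ in the ratio $1:\gamma_j$. Shift the copies of $p$ according to $\mu$, and all copies of $q$ by $b$. Some shift of $r_j$ is a barycenter of the new family. Compare it with $T_tr_k$, and take the infimum first over $b$ and then over $t$. This gives

$$M_j(\mu)+\gamma_jB_j\le M_k(\mu)+\gamma_jB_k.$$

For neighboring indices, we obtain

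$$\gamma_j(B_j-B_{j+1})\le M_{j+1}(\mu)-M_j(\mu)\le\gamma_{j+1}(B_j-B_{j+1}).$$

Summing shows that $M_J(\mu)-M_0(\mu)$ lies in an interval independent of $\mu$, of length $\gamma(B_0-B_J)/J$. The endpoint quantities $M_0,M_J,B_0,B_J$ do not depend on $J$. Hence $M_J(\mu)-M_0(\mu)$ is a constant $A$.

Put $g(a)=\Delta[T_ap:r]-A$. Taking for $\mu$ a point mass gives $\inf g=0$. Taking two point masses in the ratio $n:1$ gives

$$\inf_x\{ng(x)+g(x+a)\}=C_n(a).\tag{21}$$

For $n=1$, this implies $g(x)+g(y)\ge c((x-y)/2)$. Therefore all sequences along which $g\to0$ converge to the same point $\tau$. By lower semicontinuity, $g(\tau)=0$.

The left side of (21) is at most $g(\tau+a)$. Its near-minimizers therefore converge to $\tau$ as $n\to\infty$. By lower semicontinuity, it converges to $g(\tau+a)$. The same reasoning gives $C_n(a)\to c(a)$. This proves (20). For $q$, divide the objective by $\gamma$ and exchange the two patterns. ∎

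*Proof of Theorem 2* Let $r$ be a minimizer in (14). By the shape property, $V_n(p,T_aq)$ is obtained by minimizing over the shifts of $r$. Lemma 5 gives

$$V_n(p,T_aq)=E+C_n(a-\sigma),\tag{22}$$

where the number $E$ and the vector $\sigma$ depend on $n,p,q$. The shape property also gives $V_n(p,T_ap)=C_n(a)$ for every $p$. We write $C_n(h)$ for the value of $C_n$ on vectors of length $h$.

Take $p=\delta_0$ and $q=\frac12(\delta_{se_1}+\delta_{-se_1})$, with $s>0$. Both patterns are invariant under $x\mapsto-x$, so (22) is even in $a$. Its unique minimizer $\sigma$ is therefore zero.

Let $a=he_2$ with $h\ge0$, and put $\ell=\sqrt{s^2+h^2}$. The contraction $x\mapsto|x|e_1$ maps $(p,T_aq)$ to two point masses at distance $\ell$. Conversely, $(p,T_aq)$ is a block pair whose two displacements have length $\ell$. By Lemma 1(a), it is the image of a pure shift of length $\ell$. Hence

$$E+C_n(h)=C_n\big(\sqrt{s^2+h^2}\big).$$

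Putting $h=0$ gives $E=C_n(s)$. Thus $t\mapsto C_n(\sqrt t)$ is additive and nonnegative on $[0,\infty)$, and so it is linear.

Since $C_n\to c$, we obtain $c(a)=\kappa|a|^2$ with $\kappa>0$. By (19), $C_n(a)=\frac{\kappa n}{n+1}|a|^2$. Now (22) gives (15), and Lemma 3 completes the proof. ∎

Two examples explain the hypotheses. The divergence $(1+\operatorname{Var}p)\,W^2(p,q)$, with $\operatorname{Var}p=\int|x-\xi_p|^2dp$, is monotone and has the shape property. So the assumption on pure shifts cannot be dropped from Theorem 2.

It is also essential to average different shapes. The transportation cost for $|x-y|^4$ is monotone, and by Jensen's inequality its barycenters of shifted copies of one pattern are again shifts of that pattern.

## 7 Behavior of Regularized Divergences

Let $K$ be convolution with the Gaussian law of covariance $\frac\lambda2I$. After division by $1+\lambda$, the divergence of Amari et al. (2019) for the quadratic cost is

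$$D_\lambda[p:q]=\lambda\min_\pi\mathrm{KL}(\pi\,\|\,p\otimes K).\tag{23}$$

Here $\pi$ couples $p$ and $Kq$, and $p\otimes K$ is the joint law of a point drawn from $p$ and its noisy copy. Shifting the plans shows that $V=D_\lambda$ satisfies

$$V(p,q)=|\xi_p-\xi_q|^2+V(\bar p,\bar q).\tag{24}$$

This divergence is monotone under affine contractions. Indeed, let $\|A\|\le1$, and send $(x,y)$ to $(Ax,Ay+N)$, where $N$ is independent Gaussian noise of covariance $\frac\lambda2(I-AA^T)$. This takes $p\otimes K$ to $(Ap)\otimes K$, takes the second marginal $Kq$ to $K(Aq)$, and does not increase the KL divergence. The nonlinear contractions are thus essential in Theorem 3. The next theorem measures how far they must violate monotonicity.

**Theorem 4** Let $V\ge0$ satisfy $V(p,p)=0$ and (24). Suppose that $V(fp,fq)\le V(p,q)+\eta$ for all patterns and all contractions. Then

$$-\eta\le V(p,q)-W^2(p,q)\le2\eta\tag{25}$$

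for every flat pair.

*Proof* Let $W_1$ be the transportation distance for the cost $|x-y|$. Apply the contractions $x\mapsto g(x)e_1$, with $g$ a 1-Lipschitz function. By (24) and Kantorovich–Rubinstein duality, $V\ge W_1^2-\eta$.

For $p,q$ in $e^\perp$, with $|e|=1$, transportation from $p$ to $T_{he}q$ has the cost $\sqrt{h^2+|x-y|^2}$ studied by Li et al. (2014). As $h\to\infty$,

$$W_1(p,T_{he}q)=h+\frac{W^2(p,q)}{2h}+O(h^{-3}).$$

Since $V(p,T_{he}q)=V(p,q)+h^2$, the lower bound follows.

For the upper bound, take $\alpha_k,s_k$ from Lemma 1(b). For large $h$, put

$$v_k=s_ke_1+\sqrt{h^2-s_k^2}\;e_2,\qquad\bar h=\sum_k\alpha_k\sqrt{h^2-s_k^2}.$$

All $v_k$ have length $h$. By Lemma 1(a), every block pair with these displacements has value at most $h^2+\eta$. Shifting its second pattern by $-\bar he_2$ lowers the value by $\bar h^2$, and leaves displacements of length at least $s_k$. By Lemma 1(b),

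$$V(p,q)\le h^2-\bar h^2+2\eta\longrightarrow\sum_k\alpha_ks_k^2+2\eta\qquad(h\to\infty).$$

Use (5) and let $\epsilon\to0$. ∎

Let $Y$ have law $q$, and let $Z$ be independent noise of covariance $\frac\lambda2I$. Formula (23) gives

$$D_\lambda[\delta_0:q]=W^2(\delta_0,q)-\lambda I(Y;Y+Z),$$

where $I$ is the mutual information. If $q$ is uniform on $n$ points of a line through zero, this information tends to $\log n$ as the points move apart. Hence no finite $\eta$ is possible in Theorem 4. For every $\lambda>0$, in every dimension at least two, a contraction can increase $D_\lambda$ by an arbitrarily large amount.

## Conclusions

We have characterized the squared quadratic Wasserstein distance, up to a factor, among finite divergences of compactly supported distributions on Euclidean spaces of all dimensions. The two properties used are monotonicity under 1-Lipschitz maps and the shape-location separation of barycenters. Any other such divergence that keeps the separation property must give up a monotonicity that information geometry and optimal transport both possess.

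In a single space, our lower bound uses one direction perpendicular to both patterns. For example, a divergence satisfying the hypotheses on $\mathbb R^3$ is determined on all patterns in a plane. We have not decided whether this extra direction is necessary.

## Appendix I: Proof of Lemma 1

(a) Let the given block pair have pieces $r_k$. Take the block pair with pieces $T_{z_k}R_k^{-1}r_k$ and displacements $v_k$. On its $k$th block, apply $x\mapsto R_k(x-z_k)$. This produces the given pair and is an isometry on each block. Choose the $z_k$ so that the distances between different blocks exceed the diameter of the image. The map is then 1-Lipschitz.

(b) We use the parametrization of Minty (1962). Any two points $(x,y),(x',y')$ in the support of an optimal plan satisfy $(x-x')\cdot(y-y')\ge0$. Hence

$$|x-x'|^2+|y-y'|^2\le|(x+y)-(x'+y')|^2.$$

So the plan is the law of $(f(Z),g(Z))$, where $Z=x+y$ has compact support $S\subset E$, and $f,g$ are 1-Lipschitz on $S$.

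Divide $S$ into finitely many Borel cells of diameter at most $\delta=\epsilon/5$, and discard those of probability zero. Let $\alpha_k$ be the probability of the $k$th cell, $r_k$ the conditional law of $Z$ in it, and $\zeta_k$ one of its points. Put

$$s_k=|f(\zeta_k)-g(\zeta_k)|+3\delta.$$

On this cell, $s_k\le|f(Z)-g(Z)|+5\delta$. This gives (5).

For $z$ in the support of $r_k$, send $z+z_k$ to $f(z)$, and send $z+z_k+v_k$ to $g(z)$. This maps the block pair onto $(p,q)$, and is 1-Lipschitz on each half of each block. Points in opposite halves of the $k$th block are at distance at least $s_k-\delta$. Their images are at distance at most $|f(\zeta_k)-g(\zeta_k)|+2\delta=s_k-\delta$. Different blocks are treated as in (a). ∎

## Appendix II: Proof of Lemma 4

For $b=(b_1,\dots,b_N)\in X^N$, let $\bar b$ be the mean of its entries. Write $b+t$ for the list obtained by adding $t$ to each entry. Put

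$$h_t(b)=\frac1N\sum_i\big(g_i(b_i+t)-g_i(b_i)\big).$$

Suppose that $\sum_j\bar b^{\,j}=0$ for finitely many lists $b^j$. Take one copy of the family for each list, and shift it accordingly. By the shape-location property, $r$ is a barycenter of the combined family. Comparing it with $T_{-t}r$ gives

$$\sum_jh_t(b^j)\ge0.\tag{26}$$

For fixed $t$, define

$$P(x)=\inf\Big\{\sum_j\lambda_jh_t(b^j)\ :\ \lambda_j\in\mathbb Q_{>0},\ \sum_j\lambda_j\bar b^{\,j}=x\Big\},$$

where the sums are finite. Clearing denominators in (26) gives $P(0)\ge0$. Combining a representation of $x$ with a fixed representation of $-x$ shows that $P(x)$ is finite. The function $P$ is subadditive and positively homogeneous over $\mathbb Q$. The Hahn–Banach theorem, applied to $X$ as a vector space over $\mathbb Q$, gives a real additive function $B(t,\cdot)\le P$. In particular,

$$h_t(b)\ge B(t,\bar b).\tag{27}$$

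We have $h_t(b)+h_s(b+t)+h_{-t-s}(b+t+s)=0$. By (27), the additive function $B(t,\cdot)+B(s,\cdot)+B(-t-s,\cdot)$ is bounded above on all of $X$. It therefore vanishes. So $B$ is also additive in its first argument.

Dividing $t$ into $n$ equal steps gives

$$h_t(b)=\sum_{k=0}^{n-1}h_{t/n}\big(b+\tfrac knt\big)\ge B(t,\bar b)+\frac{n-1}{2n}B(t,t).$$

Let $n\to\infty$. Applying the same bound to $h_{-t}(b+t)=-h_t(b)$ gives the reverse inequality. Thus

$$h_t(b)=B(t,\bar b)+\tfrac12B(t,t).$$

Take the list whose only nonzero entry is $b_i=a$, and subtract the identity for the zero list. We obtain

$$g_i(a+t)-g_i(a)-g_i(t)+g_i(0)=B(t,a).$$

Hence $B$ is symmetric and locally bounded. A locally bounded additive function is linear, so $B$ is bilinear. Put $Q(a)=\frac12B(a,a)$. Then $g_i-Q-g_i(0)$ is additive and locally bounded, and therefore linear. ∎

## Bibliography

M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 43:904–924, 2011.

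S. Amari, R. Karakida, and M. Oizumi. Information geometry connecting Wasserstein distance and Kullback–Leibler divergence via the entropy-relaxed transportation problem. *Information Geometry*, 1:13–37, 2018.

S. Amari, R. Karakida, M. Oizumi, and M. Cuturi. Information geometry for regularized optimal transport and barycenters of patterns. *Neural Computation*, 31:827–848, 2019.

N. Ay, J. Jost, H. V. Lê, and L. Schwachhöfer. Information geometry and sufficient statistics. *Probability Theory and Related Fields*, 162:327–364, 2015.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51:2664–2669, 2005.

M. Bauer, M. Bruveris, and P. W. Michor. Uniqueness of the Fisher–Rao metric on the space of smooth densities. *Bulletin of the London Mathematical Society*, 48:499–506, 2016.

N. N. Chentsov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

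J. Cotler and F. Hernández. Quantum chaos and quantum optimal transport. arXiv:2608.27350, 2026.

J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *Proceedings of AISTATS*, 2019.

L. K. Grover. A fast quantum mechanical algorithm for database search. In *Proceedings of STOC*, pages 212–219, 1996.

V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations*, 12:313–329, 1972.

M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

Q.-R. Li, F. Santambrogio, and X.-J. Wang. Regularity in Monge's mass transfer problem. *Journal de Mathématiques Pures et Appliquées*, 102:1015–1040, 2014.

R. Mardare, P. Panangaden, and G. Plotkin. Quantitative algebraic reasoning. In *Proceedings of LICS*, pages 700–709, 2016.

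G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

X. Mu, L. Pomatto, P. Strack, and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89:475–506, 2021.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
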